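# Sharp Error Estimates Uniform in the Control for a Two-Mesh Approximation of a Planar Bilinear Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimation of a nonnegative reaction coefficient, with no upper bound, on a convex polygon. The state is piecewise linear on a quasi-uniform mesh of size $h$, and the control is piecewise constant on an independent quasi-uniform mesh of size $H$. We prove that the exact and discrete states of any discrete control differ in $L^2$ by at most $C\ln(1+h/H)/\ln(1+1/H)$, with $C$ independent of the control. For every nonnegative nonzero source and all sufficiently fine meshes, this order is attained at discrete optimal controls, for suitable mesh-dependent data and small regularization parameters. For such sources, the computed controls are asymptotically optimal, uniformly in the regularization parameter and on bounded sets of data, if and only if $\limsup \ln H/\ln h\le1$. In particular, the choice $H=h^2$ fails. Averaging the computed control over the state mesh restores uniform convergence of the cost without any relation between $h$ and $H$.

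## 1. Introduction

Yang, Chang and Liu [21] analyzed the estimation of a coefficient $v\ge0$ in $-\operatorname{div}(A\nabla y)+vy=f$ by least squares with a Tikhonov parameter $\alpha$. Their formulation has two distinctive features: the control has no upper bound, and its mesh is unrelated to the state mesh. For fixed $\alpha$, under a second-order condition, they obtained an error $O(h^2+H)$, together with superconvergence results. The two terms balance when $H=h^2$.

The constants in these estimates depend on the size of the control, which need not stay bounded as $\alpha\to0$. It is therefore natural to ask how accurate the method is on its whole admissible set. In particular, if a computed coefficient is inserted into the true equation, does it produce the state that the computation predicted?

Later work on bilinear problems includes a priori estimates [13, 16], a posteriori estimates [9], bang-bang controls [4], and estimates for the inverse problem that track $\alpha$ [12]. These results use a fixed upper bound on the coefficient. Large coefficients have been studied in particular configurations, such as singular perturbations [19] and the penalization of a fixed obstacle [2, 14]. For Dirichlet holes, Chesnel and Claeys [6] designed a scheme that is robust for one small hole. Chenais and Zuazua [5] proved convergence of discrete optimal designs with a bounded number of holes. We know of no earlier rate for the standard method that is uniform over all nonnegative piecewise constant coefficients.

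We show that on quasi-uniform meshes the worst-case $L^2$ error has exactly the order
$$\varepsilon(h,H)=\frac{\ln(1+h/H)}{\ln(1+1/H)}.\tag{1.1}$$
This is of order $h$ for a fixed control mesh, of order $1/|\ln h|$ for $H=h$, and of order one for $H=h^2$. For nonnegative nonzero sources, the optimization itself selects worst-case controls when the data are suitably chosen and $\alpha$ is small. We also show that the discrete state of any control is within $C/|\ln h|$ of the exact state of its averages over the state mesh.

The upper bound rests on the positivity of the absorbed flux $vy$ when $f\ge0$, and on a local version of the one-sided approximation of Mosco and Strang [15]. The lower bound uses the critical scaling of Rauch and Taylor [18] and of Cioranescu and Murat [7]. That a grid treats a point sink as having radius comparable to $h$ goes back to Peaceman [17].

Sections 2 and 3 set out the problem and its discretization. Section 4 proves the uniform estimates, and Section 5 proves their sharpness. Section 6 gives the consequences for the control problem.

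## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, and let $A$ be symmetric, Lipschitz continuous and uniformly positive definite. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_{0,D}$, $\|\cdot\|_{\infty,D}$ for the norms of $L^2(D)$, $L^\infty(D)$. Put $V=H_0^1(\Omega)$, $K=\{v\in L^2(\Omega):v\ge0\}$ and
$$a(y,w)=(A\nabla y,\nabla w),\qquad a_v(y,w)=a(y,w)+(vy,w),\qquad \|w\|_v^2=a_v(w,w).$$
Given $f,y_d\in L^2(\Omega)$ and $v\in K$, the state and co-state $y(v),p(v)\in V$ satisfy
$$a_v(y(v),w)=(f,w),\qquad a_v(p(v),w)=(y(v)-y_d,w)\qquad\forall w\in V.\tag{2.1}$$
For $\alpha>0$, the problem OCP is to minimize
$$J(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2\tag{2.2}$$
over $K$. It has a solution [21].

Elliptic regularity on convex domains [11] and the maximum principle give $\|y(v)\|_{H^2(\Omega)}\le C(1+\|v\|)\|f\|$. If $f\ge0$ and $0\le v\le v'$, then $0\le y(v')\le y(v)$.

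## 3. Finite Element Approximation

Fix $\sigma\in(0,1)$. A *mesh of size* $r\le1/2$ is a conforming triangulation of $\Omega$ by open triangles of diameter at most $r$ and inradius at least $\sigma r$. For such a triangle $T$, let $x_T$ be its incenter and let $B_T=B(x_T,8r)$. These discs have bounded overlap. Unless stated otherwise, the positive constants $c,C$ depend only on $\Omega$, $A$ and $\sigma$.

The state mesh has size $h$ and triangles $T$. The control mesh has size $H$ and cells $\tau$. No relation between the meshes is assumed. Let $V^h\subset V$ be the continuous piecewise linear functions on the state mesh, and let $K_H\subset K$ be the nonnegative functions that are constant on each cell. We write $\Pi v$ for the cellwise average of $v$, and $\bar v$ for its elementwise average on the state mesh.

Replacing $V$ by $V^h$ and $y(v)$ by $y_h(v)$ in (2.1)–(2.2) defines $y_h(v)$, $p_h(v)$ and $J_h(v)$. A *solution of* OCP$^h$ is a global minimizer $u_h$ of $J_h$ over $K_H$. The states $y(v)$ and $y_h(v)$ are bounded in $H^1$ by a number $R_0=C\|f\|$, independently of $v$ and of the meshes.

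Let $e_f$ denote the error $y(v)-y_h(v)$ for the source $f$. Galerkin orthogonality gives
$$(g,e_f)=a_v(e_f,e_g),\qquad \|e_f\|_v=\min_{\chi\in V^h}\|y(v)-\chi\|_v .\tag{3.1}$$

Put $L(r)=\ln(1+1/r)$, $X=\ln(1+h/H)$ and $\varepsilon=\varepsilon(h,H)$. Since $L(H)\le X+L(h)$,
$$\tfrac12\min\{1,X/L(h)\}\le\varepsilon\le1.\tag{3.2}$$

## 4. A Priori Error Estimates Uniform in the Control

**Theorem 4.1.** *For all $f,y_d\in L^2(\Omega)$ and all $v\in K_H$,*
$$\|y(v)-y_h(v)\|_v\le C\varepsilon^{1/2}\|f\|,\qquad \|y(v)-y_h(v)\|\le C\varepsilon\|f\|,\tag{4.1}$$
*and $\|p(v)-p_h(v)\|\le C\varepsilon(\|f\|+\|y_d\|)$.*

**Theorem 4.2.** *For all $f\in L^2(\Omega)$ and all $v\in K$,*
$$\|y_h(v)-y(\bar v)\|\le C\|f\|/|\ln h|.\tag{4.2}$$

The proofs require six lemmas. The states are linear in $f$, so we may split $f$ into its positive and negative parts. In the lemmas we therefore assume $f\ge0$ and $\|f\|=1$.

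### 4.1. The flux measure

Let $v\in K$ and $y=y(v)\ge0$. Extend $y$ and $f$ by zero, and extend $A$ by composing it with the projection onto $\bar\Omega$. Then
$$-\operatorname{div}(A\nabla y)=f-m\ \text{ in }\mathbb R^2,\qquad m=vy\,dx+\nu,\qquad \nu=-(A\nabla y\cdot n)\,ds|_{\partial\Omega}.\tag{4.3}$$
We call $m$ the *flux* of $y$. Since $0\le y\le y(0)$, the density of $\nu$ lies between zero and the corresponding density for $y(0)$. Hence $m\ge0$, and the density of $\nu$ has norm at most $C$ in $L^2(\partial\Omega)$. By (4.3), $\|m\|_{H^{-1}(\mathbb R^2)}\le C$.

For a finite measure $\lambda\ge0$, define
$$\mathcal E(\lambda,r)=(\lambda\otimes\lambda)\{(x,x'):|x-x'|\le r\}.$$
If the sets $E_i$ are disjoint with diameter at most $r$, and $Q$ runs over a square grid of side $r/2$, then
$$\sum_i\lambda(E_i)^2\le\mathcal E(\lambda,r),\qquad \mathcal E(\lambda,tr)\le Ct^2\sum_Q\lambda(Q)^2\le Ct^2\mathcal E(\lambda,r)\quad(t\ge1).\tag{4.4}$$
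If $\lambda$ has an $L^2$ density, then $\mathcal E(\lambda,r)\le\pi r^2\|\lambda\|^2$.

Let $I=\sum_{j\ge0}P_j$ be a standard Littlewood–Paley decomposition with real even symbols. The symbol of $P_j$ is supported in $|\xi|\le2^{j+1}$, and for $j\ge1$ also in $|\xi|\ge2^{j-1}$. Put
$$y_j=P_jy,\qquad b_j^2=\mathcal E(m,2^{-j})+4^{-j}.$$

**Lemma 4.1.** *For $0<r\le1$ we have $\mathcal E(m,r)\le C/L(r)$. Consequently $b_j\le C(1+j)^{-1/2}$. Moreover,*
$$2^j\|y_j\|+2^{-j}\|P_jm\|\le Cb_j.\tag{4.5}$$

*Proof.* The kernel $\Gamma$ of $(1-\Delta)^{-1}$ on $\mathbb R^2$ is positive, and $\Gamma(x)\ge cL(r)$ for $|x|\le r\le1$ (see [1]). Therefore
$$cL(r)\,\mathcal E(m,r)\le\iint\Gamma(x-x')\,dm\,dm=\|m\|_{H^{-1}(\mathbb R^2)}^2\le C.$$

Estimate (4.5) is clear for $j=0$. Let $j\ge1$. The kernel of $P_j^2$ is $4^jk(2^jx)$ for a fixed Schwartz function $k$, so (4.4) gives $\|P_jm\|^2\le C4^j\mathcal E(m,2^{-j})$. Since $A$ is Lipschitz, Young's inequality gives
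$$\|P_j(A\nabla y)-A\nabla y_j\|\le C2^{-j}\|\nabla y\|.$$
Testing (4.3) with $P_jy_j$ now yields
$$c\|\nabla y_j\|^2\le\|P_jf-P_jm\|\,\|y_j\|+C2^{-j}\|\nabla y_j\|.$$
As $\|\nabla y_j\|$ is comparable to $2^j\|y_j\|$, (4.5) follows. □

Consider any mesh of size $r$. For each of its triangles $T$, let $\ell_T$ be the first-order Taylor polynomial of $\sum_{2^jr\le1}y_j$ at $x_T$. Set
$$\delta_T=\|y-\ell_T\|_{\infty,B_T}+\|\nabla(y-\ell_T)\|_{0,B_T},\qquad \beta_T=r^{-1}\|y-\ell_T\|_{0,B_T},$$
and let $\omega(r)=\sum_j\min\{1,2^jr\}\,b_j$.

**Lemma 4.2.** *Let $m'$ be the flux of any state with a nonnegative source of norm one. Then*
$$\sum_T\delta_T^2\le C\omega(r)^2,\qquad \sum_T\beta_T^2\le \frac C{L(r)},\qquad \sum_Tm'(T)\,r|\nabla\ell_T|\le \frac C{L(r)}.\tag{4.6}$$

*Proof.* Let $w$ be $y_j$ or one of its derivatives, and let $Q$ run over a grid of side $s\le2^{-j}$. The scaled embedding $H^2(Q)\subset L^\infty(Q)$ and Bernstein's inequality give
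$$\sum_Q\|w\|_{\infty,Q}^2\le Cs^{-2}\|w\|^2.\tag{4.7}$$
Take $s=\min\{r,2^{-j}\}$, so that each square meets boundedly many discs $B_T$.

If $2^jr\le1$, the Taylor remainder of $y_j$ contributes at most $Cr^2\|D^2y_j\|_{\infty,B_T}$ to $\delta_T$ and to $\beta_T$. By (4.5) and (4.7), these numbers have $\ell^2$ norm at most $C2^jrb_j$. If $2^jr>1$, then $y_j$ itself contributes at most $Cb_j$ to the $\ell^2$ norm of $(\delta_T)$, and at most $C(2^jr)^{-1}b_j$ to that of $(\beta_T)$. Summing over $j$ and using $b_j\le C(1+j)^{-1/2}$ proves the first two estimates.

For the third, fix $j$ with $2^jr\le1$. Group the triangles according to the square of side $2^{-j}$ that contains $x_T$. Each group has diameter at most $4\cdot2^{-j}$. By (4.4), (4.7) and Lemma 4.1,
$$\sum_Tm'(T)|\nabla y_j(x_T)|\le C\,\mathcal E(m',2^{-j})^{1/2}\,2^jb_j\le \frac{C2^j}{1+j}.$$
Multiply by $r$ and sum over these $j$. □

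### 4.2. The flux below the scale of the control mesh

We first treat one cell, and then reduce the general case to it by comparison.

**Lemma 4.3.** *Let $\tau$ be a triangle of diameter at most $1$ and inradius at least $\sigma$, and let $B=B(x_\tau,8)$. For $k\ge0$ and $0\le g\in L^2(B)$, let $z_k\in H_0^1(B)$ solve*
$$-\operatorname{div}(A\nabla z_k)+k^21_\tau z_k=g.$$
*Then $\lambda_k=k^21_\tau z_k$ satisfies $\mathcal E(\lambda_k,r)\le Cr\|g\|^2$ for $0<r\le1$. The constant depends only on $\sigma$ and on the ellipticity and $W^{1,\infty}$ bounds of $A$.*

*Proof.* Assume $\|g\|=1$ and write $z=z_k$. The energy estimate gives $\|z\|_{H^1}^2+k^2\int_\tau z^2\le C$.

*First step.* We use a Rellich multiplier. Let $F=\zeta(x)(x-x_\tau)$, where $\zeta\in C_c^\infty(B)$ equals one on $\tau$, and test with $F\cdot\nabla z$. This is allowed because $z\in H^2_{\rm loc}(B)$. After integration by parts, the diffusion term is bounded by $C\|\nabla z\|^2$. On $\partial\tau$, $F\cdot n$ equals the inradius $\varrho$, so the reaction term is
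$$\frac{k^2}2\Big(\varrho\int_{\partial\tau}z^2-2\int_\tau z^2\Big).$$
Hence $k^2\int_{\partial\tau}z^2\le C$.

*Second step.* Let $k\ge1$. In $\tau$, let $d=\min_id_i$, where the $d_i$ are the affine distances to the three sides. Put $\psi=1-e^{-kd}$ in $\tau$ and $\psi=0$ elsewhere. Testing with $\psi z$ gives
$$\frac12\int_\tau A\nabla\psi\cdot\nabla(z^2)+k^2\int_\tau\psi z^2\le\|z\|_{0,\tau}.$$
Integrate the first term by parts on each region $\{d=d_i\}$. There $-\operatorname{div}(A\nabla\psi)\ge(ck^2-Ck)e^{-kd}$. Each interface term is nonnegative, because its integrand is a nonnegative multiple of $A\nabla(d_i-d_j)\cdot\nabla(d_i-d_j)$. It follows that
$$ck^2\int_\tau z^2\le Ck\int_{\partial\tau}z^2+Ck\int_\tau z^2+\|z\|_{0,\tau}\le C/k.$$
Thus $\int_\tau z_k^2\le Ck^{-3}$ for $k\ge1$, a bound of the type familiar from volume penalization [2]. In particular, $\|\lambda_k\|^2\le C\max\{1,k\}$ for all $k\ge0$. This proves the lemma for $k\le1/r$.

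*Third step.* Let $k>k'=1/r$. Comparing the two minimum energies and using $\frac{d}{dt}(g,z_t)=-2t\int_\tau z_t^2$, we find
$$c\|\nabla(z_k-z_{k'})\|^2\le(g,z_{k'})-(g,z_k)\le C\int_{k'}^\infty t^{-2}dt=Cr.$$
The function $\lambda_k-\lambda_{k'}$ is supported in $\bar\tau$ and equals $\operatorname{div}(A\nabla(z_k-z_{k'}))$ in $B$. Its $H^{-1}(\mathbb R^2)$ norm is therefore at most $Cr^{1/2}$.

Choose $0\le\phi\in C_c^\infty(\mathbb R^2)$ equal to one on $B(0,2)$, and put $\phi_r=\phi(\cdot/r)$. Since $\lambda_k\ge0$,
$$\mathcal E(\lambda_k,r)^{1/2}\le Cr^{-1}\|\lambda_k*\phi_r\|\le C\big(r\|\lambda_{k'}\|+\|\lambda_k-\lambda_{k'}\|_{H^{-1}(\mathbb R^2)}\big)\le Cr^{1/2}.\qquad\square$$

**Lemma 4.4.** *If $v\in K_H$ and $0<r\le H$, then*
$$\mathcal E(m,r)+\omega(r)^2\le\frac{Cr}{HL(H)}.\tag{4.8}$$

*Proof.* Let $v_\tau$ be the value of $v$ on $\tau$, and let $m_\tau$ be the restriction of $m$ to $\tau$. Put $\kappa_\tau=\min\{1,v_\tau H^2\}$ and $Y_\tau=H^{-1}\|y\|_{0,B_\tau}$. Apply Lemma 4.2 on the control mesh. Equivalence of norms on affine functions gives $Y_\tau\le C(H^{-2}\int_\tau y+\beta_\tau)$. Hence $\kappa_\tau Y_\tau\le C(m(\tau)+\beta_\tau)$, and
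$$\sum_\tau\kappa_\tau^2Y_\tau^2\le C/L(H).\tag{4.9}$$

We claim that
$$\mathcal E(m_\tau,r)\le C\frac rH\big(\kappa_\tau^2Y_\tau^2+H^2\|f\|_{0,B_\tau}^2\big).\tag{4.10}$$
If $v_\tau H^2\le1$, this follows from $\mathcal E(m_\tau,r)\le\pi r^2v_\tau^2\|y\|_{0,\tau}^2$.

Otherwise $\kappa_\tau=1$. Take a standard cutoff $\eta$, equal to one on $\tau$ and supported in $B(x_\tau,2H)$. Since $m\ge m_\tau$, equation (4.3) implies
$$-\operatorname{div}(A\nabla(\eta y))+v_\tau1_\tau\,\eta y\le g:=\eta f+2|A\nabla\eta\cdot\nabla y|+y|\operatorname{div}(A\nabla\eta)|.$$
Caccioppoli's inequality gives $H\|g\|\le C(Y_\tau+H\|f\|_{0,B_\tau})$. By the maximum principle, $\eta y$ is bounded above by the solution in $H_0^1(B_\tau)$ of the corresponding equation. Rescaling by $H$ and applying Lemma 4.3 yields $\mathcal E(m_\tau,r)\le C(r/H)H^2\|g\|^2$, which proves (4.10).

A square of side $r/2$ meets boundedly many cells. Also $\mathcal E(\nu,r)\le Cr$, by the $L^2(\partial\Omega)$ bound on $\nu$. Using (4.4), (4.9), (4.10) and $HL(H)\le1$, we obtain
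$$\mathcal E(m,r)\le C\sum_\tau\mathcal E(m_\tau,r)+C\mathcal E(\nu,r)\le\frac{Cr}{HL(H)}.$$

Consequently $b_j^2\le C2^{-j}/(HL(H))$ whenever $2^{-j}\le H$. These indices contribute at most $C(r/(HL(H)))^{1/2}$ to $\omega(r)$. By Lemma 4.1, the others contribute at most $C(r/H)L(H)^{-1/2}$. □

### 4.3. One-sided approximation

From now on, $\ell_T$ and $\delta_T$ refer to the state mesh. Let $\delta_T^*$ be the maximum of $\delta_{T'}$ over all $T'$ with $\operatorname{dist}(T,T')\le h$. Then $\sum_T(\delta_T^*)^2\le C\sum_T\delta_T^2$.

**Lemma 4.5.** *There is $\chi\in V^h$ with $0\le\chi\le y$ such that, for every $T$,*
$$\|y-\chi\|_{\infty,T}+\|\nabla(y-\chi)\|_{0,T}\le C\delta_T^*,\tag{4.11}$$
$$\sup_T\chi\le4y(x)\quad\text{whenever }\operatorname{dist}(x,T)\le2h.\tag{4.12}$$

*Proof.* For a node $q$, let $\delta_q$ be the maximum of $\delta_T$ over the triangles at $q$. Call a triangle *low* if it has a vertex $q$ with $y(q)<8\delta_q$. Set $\chi(q)=0$ at all vertices of low triangles, and $\chi(q)=y(q)-2\delta_q$ at the other nodes. These values are nonnegative and vanish on $\partial\Omega$.

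On a low triangle, $\chi=0$. On any other triangle, $\chi\le I_hy-2\delta_T\le y$, where $I_h$ is nodal interpolation. Thus $0\le\chi\le y$.

Let $T$ be low because of its vertex $q$, and let $q'$ be any vertex of $T$. We have $\ell_T(q')=2\ell_T(q)-\ell_T(2q-q')$ and $y(2q-q')\ge0$. Hence
$$y(q')\le2y(q)+4\delta_T\le20\delta_q.$$
It follows that $|\chi-\ell_T|\le C\delta_T^*$ at the vertices of every triangle $T$. This gives (4.11).

Finally, suppose $\chi(q)>0$, so that $y(q)\ge8\delta_q$. If $|x-q|\le3h$, the same argument with the points $q$, $x$, $2x-q$ gives $y(x)\ge y(q)/2-2\delta_q\ge y(q)/4$. This proves (4.12). □

Since $0\le y-\chi\le y$, we have $v(y-\chi)^2\le vy(y-\chi)$. Therefore, if $v\in K_H$ and $h\le H$, Lemmas 4.2 and 4.4 give
$$\|y-\chi\|_v^2\le C\sum_T\big((\delta_T^*)^2+m(T)^2\big)\le\frac{Ch}{HL(H)}.\tag{4.13}$$

### 4.4. Controls finer than the state mesh

Let $v\in K$. In this subsection $m$, $\ell_T$, $\delta_T^*$, $\omega$ and $\chi$ are constructed from $\bar y=y(\bar v)$. Write $w_T$ for the mean of $w$ on $T$, so that $m(T)=\bar y_T\int_Tv$. Put $o_T=h|\nabla\ell_T|+\delta_T^*$.

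Apply (4.8) and (4.13) with the state mesh serving as control mesh. Together with (4.6), this gives
$$\|\bar y-\chi\|_{\bar v}^2+\omega(h)^2+\sum_Tm(T)^2+\sum_Tm'(T)\,o_T\le \frac C{L(h)}\tag{4.14}$$
for every flux $m'$ as in Lemma 4.2.

**Lemma 4.6.** *For all $v\in K$, we have $\|y_h(v)-\chi\|_v^2\le C/L(h)$. If $v\in K_H$ and $H\le h$, then also $\|y(v)-\chi\|_v^2\le CX/L(h)$.*

*Proof.* We estimate the residual $\mathcal R(w)=(f,w)-a_v(\chi,w)$. For the first assertion, let $w\in V^h$ and $w^\circ=w$. For the second, let $w\in V$ and $w^\circ=\Pi w$. In both cases $\|\sqrt v\,w^\circ\|\le\|\sqrt v\,w\|$. The equation for $\bar y$ gives $\mathcal R(w)=I_1+\dots+I_5$, where
$$I_1=a(\bar y-\chi,w),\qquad I_2=\sum_T\int_T(w-w_T)\,dm,\qquad I_3=\sum_T\int_Tv(\bar y_T-\chi)w^\circ,$$
$$I_4=\sum_T\bar y_T\int_Tv(w_T-w^\circ),\qquad I_5=\int_\Omega v\chi(w^\circ-w).$$

By (4.14), $|I_1|\le CL(h)^{-1/2}\|w\|_v$.

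For $I_2$, let $w_h\in V^h$ be the Scott–Zhang interpolant of $w$ [20], and let $z=w-w_h$. Then
$$h^{-1}\|z\|+\|z\|_{H^1}\le C\|\nabla w\|,\qquad \|w_h-w_T\|_{\infty,T}\le C\|\nabla w\|_{0,B_T}.$$
By (4.5), $|(P_jm,z)|\le C\min\{2^jh,1\}\,b_j\|\nabla w\|$. Therefore
$$|I_2|\le C\omega(h)\|\nabla w\|+C\sum_Tm(T)\|\nabla w\|_{0,B_T}\le CL(h)^{-1/2}\|w\|_v .$$

On $T$, Lemma 4.5 gives $|\bar y_T-\chi|\le C\min\{\bar y_T,o_T\}$. Hence $\int_Tv(\bar y_T-\chi)^2\le Cm(T)o_T$, and $|I_3|\le CL(h)^{-1/2}\|w\|_v$.

In the first case, $I_5=0$ and $\|w-w_T\|_{\infty,T}\le C\|\nabla w\|_{0,T}$. So $I_4$ satisfies the same bound, and the choice $w=y_h(v)-\chi$ proves the first assertion.

In the second case, suppose that $\tau$ meets $T$. The means of $w$ on the circles of radii $H$ and $h$ about a common point differ by at most $(\ln(h/H)/2\pi)^{1/2}\|\nabla w\|_{0,B_T}$. The Poincaré and trace inequalities compare these means with the means on $\tau$ and $T$. Thus
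$$\|\Pi w-w_T\|_{\infty,T}\le CX^{1/2}\|\nabla w\|_{0,B_T}.$$
Moreover, $\int_\tau|w-\Pi w|\le C|\tau|\,\|\nabla w\|_{0,\tau}$. By (4.12), $\sup_\tau\chi\le4\bar y_T$ for every $T$ that meets $\tau$. Hence
$$|I_5|\le C\sum_\tau\sum_T\bar y_T\Big(\int_{\tau\cap T}v\Big)\|\nabla w\|_{0,\tau}\le C\sum_Tm(T)\|\nabla w\|_{0,B_T}.$$
Since $X\ge\ln2$, we conclude that $|\mathcal R(w)|\le C(X/L(h))^{1/2}\|w\|_v$. Take $w=y(v)-\chi$. □

*Proof of Theorem 4.1.* First let $f\ge0$ and $\|f\|=1$. If $h\le H$, the energy estimate follows from (3.1) and (4.13). If $H\le h$, Lemma 4.6 and the trivial bound $\|e_f\|_v\le C$ give $\|e_f\|_v^2\le C\min\{1,X/L(h)\}$. By (3.2), this is at most $C\varepsilon$.

Linearity extends the estimate to all $f$. Then (3.1) gives $|(g,e_f)|\le C\varepsilon\|f\|\|g\|$, which is the $L^2$ estimate. For the co-state, apply this estimate to the source $y(v)-y_d$, and use stability of the discrete equation for the remaining source $y(v)-y_h(v)$. □

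*Proof of Theorem 4.2.* Let $f,g\ge0$ have norm one. We mark the objects belonging to each source by an index. If $z_f,z_g$ solve the variational problems for a symmetric form $b$ on a space containing $\chi_f,\chi_g$, then
$$(g,z_f)=(f,\chi_g)+(g,\chi_f)-b(\chi_f,\chi_g)+b(z_f-\chi_f,z_g-\chi_g).$$
Apply this to $a_v$ on $V^h$ and to $a_{\bar v}$ on $V$, and subtract. By Lemma 4.6 and (4.14),
$$|(g,y_h(v)-y(\bar v))|\le\Big|\int_\Omega(\bar v-v)\chi_f\chi_g\Big|+\frac C{L(h)}.$$
The functions $v$ and $\bar v$ have the same integral on each $T$. So the contribution of $T$ is at most
$$\Big(\int_Tv\Big)\operatorname{osc}_T(\chi_f\chi_g)\le C\big(m_f(T)\,o_{T,g}+m_g(T)\,o_{T,f}\big).$$
By (4.14), the sum is at most $C/L(h)$. Splitting general $f$ and $g$ into positive and negative parts completes the proof. □

## 5. Sharpness Analysis

Throughout this section, $f\ge0$ is fixed and nonzero, and constants may depend on it.

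**Theorem 5.1.** *There are $c,h_0>0$ with the following property. For every pair of meshes with $h,H\le h_0$, there exist $y_d$ with $\|y_d\|\le R_0$ and $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, every solution $u_h$ of OCP$^h$ satisfies*
$$\|y(u_h)-y_h(u_h)\|_{u_h}\ge c\,\varepsilon^{1/2},\qquad \|y(u_h)-y_h(u_h)\|\ge c\,\varepsilon.\tag{5.1}$$
*If $H\le h$, then also*
$$J(u_h)-\min_KJ\ge c\,\varepsilon^2.\tag{5.2}$$

### 5.1. A critical family of absorbers

Let $G$ and $G_h$ be the exact and discrete solution operators for $v=0$. The Green function satisfies $0\le G(x,x')\le C(1+|\ln|x-x'||)$; see [8]. We also use the standard estimate $\|(G-G_h)g\|_{\infty,\Omega}\le Ch\|g\|$ [3]. Duality and a local inverse inequality then give
$$\|(G-G_h)g\|\le Ch\|g\|_{L^1},\qquad \|G_hg\|_{\infty,\Omega}\le C\big(\|Gg\|_{\infty,\Omega}+\|g\|_{L^1}\big).\tag{5.3}$$

Choose a closed square $D\subset\Omega$ and $\gamma>0$ with $Gf\ge3\gamma$ on $D$. For small $h$, we have $G_hf\ge2\gamma$ there. Put
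$$\rho=\max\{H,h^2\},\qquad N=\big\lceil L(\rho)^{1/2}\big\rceil^2.$$
Then $N^{1/2}(h+\rho)\to0$ as $h,H\to0$. Since $\varepsilon(h,h^2)\ge1/2$, we also have $N/\ln(1+h/\rho)\le C/\varepsilon$.

Divide $D$ into $N$ equal squares, and choose a state node $x_i$ within distance $h$ of each center. Let $S_i$ be the union of the closures of the cells meeting $B(x_i,\rho)$, and let $S=\bigcup_iS_i$. Then $B(x_i,\rho)\subset S_i\subset\bar B(x_i,2\rho)$. Define
$$v_0=\frac{\theta}{N\rho^2}\,1_S,\qquad 0<\theta\le1.$$

We have $\|v_0\|_{L^1}+\|Gv_0\|_{\infty,\Omega}\le C\theta$. Indeed, at any point the nearest $S_i$ contributes at most $C\theta L(\rho)/N$ to $Gv_0$. The others contribute at most $C\theta$ times a bounded Riemann sum of the logarithm.

By (5.3), the maps $w\mapsto G(v_0w)$ and $w\mapsto G_h(v_0w)$ have norm at most $C\theta$ on $L^\infty$. Now $y(v_0)=Gf-G(v_0y(v_0))$, and likewise for $y_h(v_0)$. We can therefore fix $\theta$, independently of the meshes, so that
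$$y(v_0),\quad y_h(v_0),\quad \tilde y:=G(f-v_0y_h(v_0))\quad\text{take values in }[\gamma,C]\text{ on }D.\tag{5.4}$$

Call $\varphi\in V$ a *test function* if it has mean zero on every edge of the state mesh and
$$|\varphi|\le C,\qquad \operatorname{supp}\varphi\subset\bigcup_iB(x_i,C(h+\rho)),\qquad \|\nabla\varphi\|^2\le\frac{CN}{\ln(1+h/\rho)}.\tag{5.5}$$
Such a function satisfies $\|\nabla\varphi\|^2\le C/\varepsilon$ and $\int_T\nabla\varphi=0$ for each $T$. Subtracting from $A$ its mean on each triangle, we find for any $v\in K$ that
$$|(f,\varphi)|+|a(y_h(v),\varphi)|\le C\|\varphi\|+Ch\|\nabla\varphi\|\le CN^{1/2}(h+\rho).\tag{5.6}$$
The right side is as small as we wish when $h_0$ is small. We choose $h_0$ after all other constants.

### 5.2. The lower bound

**Lemma 5.1.** *If $h,H\le h_0$, there is $v\in K_H$ such that every $v'\in K_H$ with $y_h(v')=y_h(v)$ and $\|v'\|\le\|v\|$ satisfies*
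$$\|y(v')-y_h(v')\|_{v'}^2\ge c\,\varepsilon.$$
*If $H<3h/\sigma$, one can take $v=v_0$.*

*Proof.* Let $b_T$ be the cubic bubble on $T$ with maximum one.

**Case 1: $H\ge3h/\sigma$.** Here $\rho=H$, and each cell $\tau\subset S$ contains the support of a nodal basis function $\phi_\tau$. The function $s\mapsto(y_h(s1_S),\phi_\tau)$ is rational and is positive at $s=0$. Choose $s\in[h^{-2},2h^{-2}]$ so that none of these functions vanishes at $s$, and let $v=s1_S\ge v_0$.

If $y_h(v')=y_h(v)$, testing with $\phi_\tau$ shows that $v'=v$ on $S$. The condition $\|v'\|\le\|v\|$ then forces $v'=v$.

Write $y=y(v)$ and $\mu=vy\,dx$. Since $y\le y(v_0)$,
$$\int Gf\,d\mu=(f,Gf-y)\ge(f,Gf-y(v_0))=(v_0y(v_0),Gf)\ge c.$$
Thus $\mu(S)\ge c$.

We next show that a fixed part of this mass lies near the cell edges. Let $\Sigma$ consist of the points of $S$ within distance $Mh$ of those edges. Choose a smooth $\psi$ supported in $S$, with $0\le\psi\le1$, $\psi=1$ on $S\setminus\Sigma$, and $|D^k\psi|\le C(Mh)^{-k}$ for $k=1,2$. If $Mh\le1$, then
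$$\mu(S\setminus\Sigma)\le(f,\psi)+\int y\operatorname{div}(A\nabla\psi)\le CN^{1/2}H+CM^{-2}\mu(S).$$
Fixing $M$ large and taking $h_0$ small gives $\mu(\Sigma)\ge c$.

Each point of a cell is within distance $Ch$ of a state triangle contained in that cell. Hence there is a family $\mathcal S$ of at most $CNH/h$ state triangles in $S$ such that the discs $B(x_T,Ch)$, $T\in\mathcal S$, cover $\Sigma$.

The function $y\ge0$ satisfies $-\operatorname{div}(A\nabla y)+2h^{-2}y\ge0$ in $\Omega$. The weak Harnack inequality [10, Theorem 8.18], rescaled by $h$, therefore gives
$$\int_{B(x_T,Ch)}y\le C'h^2\inf_Ty\qquad(T\in\mathcal S).$$
So $\varphi=\sum_{T\in\mathcal S}b_T$ is a test function with $\int\varphi\,d\mu\ge c\mu(\Sigma)\ge c$. Finally,
$$a(y-y_h(v),\varphi)=(f,\varphi)-a(y_h(v),\varphi)-\int\varphi\,d\mu.$$
By (5.5) and (5.6), $\|\nabla(y-y_h(v))\|^2\ge c\,\varepsilon$.

**Case 2: $H<3h/\sigma$.** Take $v=v_0$. Write $y_h=y_h(v)=y_h(v')$, $\mu=vy_h\,dx$ and $\mu'=v'y_h\,dx$. By (5.4), both measures are nonnegative on $D$, and $\mu_i:=\mu(S_i)$ is comparable to $1/N$. The discrete equations give
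$$\int w_h\,d\mu'=\int w_h\,d\mu\qquad\forall w_h\in V^h.\tag{5.7}$$

It suffices to find a test function with
$$\int\varphi\,d\mu'\ge c.\tag{5.8}$$
To see this, take in (5.7) a function $0\le w_h\le1$, supported in $D$ and equal to one on $\operatorname{supp}\varphi$. This gives $\int v'\varphi^2\le C$, so $\|\varphi\|_{v'}^2\le C/\varepsilon$. The assertion then follows from (5.6), (5.8) and
$$a_{v'}(y(v')-y_h,\varphi)=(f,\varphi)-a(y_h,\varphi)-\int\varphi\,d\mu'.$$
We construct $\varphi$ in two ranges, separated by the constant $\kappa=\sigma^2e^{-8}/8$.

*The range $\rho\ge\kappa h$.* For small $h_0$ we have $\rho=H$, and $H$ is comparable to $h$. Let $W=\bigcup_iB(x_i,2\rho+3h)$. Taking in (5.7) a function $0\le w_h\le1$, equal to one on $S$ and supported in $W$, gives $\mu'(W)\ge c$.

Let $\varphi$ be the sum of the bubbles of all state triangles within distance $H$ of $W$. It is a test function. Each cell $\tau$ meeting $W$ contains a disc of radius $\sigma\kappa h$, and boundedly many state edges meet this disc. A fixed fraction of the disc is therefore at distance at least $ch$ from all state edges, so $\int_\tau\varphi\ge c|\tau|$. Since $v'$ is constant on $\tau$, (5.4) gives (5.8).

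*The range $\rho<\kappa h$.* We show that (5.7) forces $\mu'$ to concentrate at the nodes $x_i$. Let $\phi_i$ be the nodal basis function at $x_i$, with support $W_i$. Let $w_i$ be the sum of the basis functions of all nodes in $W_i$. Then $w_i\ge\phi_i$ everywhere, and on $W_i$,
$$w_i=1,\qquad \frac{|x-x_i|}h\le1-\phi_i(x)\le\frac{|x-x_i|}{\sigma h}.$$
Since $S_i\subset W_i$, testing (5.7) with $\phi_i$, $w_i$ and $w_i-\phi_i$ yields
$$\tfrac34\mu_i\le\mu'(W_i)\le\mu_i,\qquad \int_{W_i}|x-x_i|\,d\mu'\le\frac{2\rho}\sigma\,\mu_i.$$
With $r_0=8\rho/\sigma$, Chebyshev's inequality gives $\mu'(B(x_i,r_0))\ge\mu_i/2$.

Put $r_1=\sigma h$, so that $\ln(r_1/r_0)\ge8$. Define $\Phi(s)=0$ for $s\ge r_1$, and
$$\Phi(s)=\frac{\ln\big(r_1/\max\{s,r_0\}\big)-2(1-r_0/r_1)(1-s/r_1)}{\ln(r_1/r_0)}\qquad(0\le s\le r_1).$$
Then $\int_0^{r_1}\Phi(s)\,ds=0$. All edges meeting $B(x_i,r_1)$ start at $x_i$ and leave this disc. Hence $\varphi=\sum_i\Phi(|\cdot-x_i|)$ has mean zero on every edge. Also $\|\nabla\varphi\|^2\le CN/\ln(r_1/r_0)$, so $\varphi$ is a test function. Since $\Phi\ge1_{[0,r_0]}-1/4$,
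$$\int\varphi\,d\mu'\ge\sum_i(\mu_i/2-\mu_i/4)\ge c.\qquad\square$$

*Proof of Theorem 5.1.* Take $v$ from Lemma 5.1 and set $y_d=y_h(v)$. Every solution of OCP$^h$ satisfies
$$\|y_h(u_h)-y_d\|^2+\alpha\|u_h\|^2\le\alpha\|v\|^2.$$
Keep the meshes fixed and let $\alpha\to0$. The solutions stay in a compact subset of $K_H$, and each of their limit points is a control $v'$ as in Lemma 5.1. By continuity and (3.1), for all sufficiently small $\alpha$,
$$(f,y(u_h)-y_h(u_h))=\|y(u_h)-y_h(u_h)\|_{u_h}^2\ge c\,\varepsilon.$$
This proves (5.1). Since $y_h(u_h)\to y_d$, it also gives $J(u_h)\ge c\,\varepsilon^2$ for small $\alpha$.

Now let $H\le h$, so that $v=v_0$. Put $\tilde v=v_0y_d/\tilde y$ on $S$ and $\tilde v=0$ elsewhere. By (5.4), $\tilde v\in K$ and $y(\tilde v)=\tilde y$. By (5.3), $\|\tilde y-y_d\|\le Ch$. Hence
$$\min_KJ\le Ch^2+\tfrac\alpha2\|\tilde v\|^2.$$
By (3.2), $\varepsilon\ge c/|\ln h|$. Decreasing $h_0$ and $\alpha_0$ proves (5.2). □

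When the two meshes coincide, $\bar v=v$ on $K_H$. Theorem 5.1 thus shows that the order in Theorem 4.2 is also sharp.

## 6. Uniform Convergence and Post-Processing

Fix $f\in L^2(\Omega)$ and $R>0$. Constants in this section may depend on both, but not on $\alpha$.

### 6.1. Estimates for the cost

**Theorem 6.1.** *Let $\alpha>0$ and $\|y_d\|\le R$. Every solution $u_h$ of OCP$^h$ satisfies*
$$|J(u_h)-J_h(u_h)|\le C\varepsilon,\qquad J(u_h)\le\min_{K_H}J+C\varepsilon,\qquad J(\bar u_h)\le J_h(u_h)+\frac C{|\ln h|}.$$

*Proof.* The regularization terms in $J$ and $J_h$ coincide. Theorem 4.1 therefore gives $|J-J_h|\le C\varepsilon$ on $K_H$, and the first two estimates follow. The third follows from Theorem 4.2 and $\|\bar u_h\|\le\|u_h\|$. □

### 6.2. The condition on the two meshes

Define
$$\Delta=\sup\Big(J(u_h)-\min_KJ\Big),\qquad \bar\Delta=\sup\Big(J(\bar u_h)-\min_KJ\Big),$$
where the suprema run over $\alpha>0$, $\|y_d\|\le R$ and all solutions of OCP$^h$.

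**Theorem 6.2.** *Consider any sequence of mesh pairs with $h,H\to0$.*

1. *We have $\bar\Delta\to0$.*
2. *We have $\Delta\to0$ if*
$$\limsup\frac{\ln H}{\ln h}\le1.\tag{6.1}$$
3. *If $f\ge0$, $f\ne0$ and $R\ge R_0$, then (6.1) is also necessary for $\Delta\to0$.*

*Proof.* For $H\ge h$ we have $\varepsilon\le\ln2/L(H)$. For $H<h$,
$$\varepsilon=1-\frac{\ln h}{\ln H}+O\Big(\frac1{|\ln H|}\Big).$$
So (6.1) is equivalent to $\varepsilon\to0$. If it fails, then $H<h$ and $\varepsilon\ge c$ along a subsequence. Assertion 3 follows from (5.2).

By Theorem 6.1, assertions 1 and 2 follow once we show that
$$\min_{K_H}J_h\le\min_KJ+o(1),\tag{6.2}$$
uniformly in $\alpha$ and $y_d$.

Fix $\eta\in(0,1)$. The set of exact states is bounded in $H^1$, so it has a finite $\eta$-net $y(v^1),\dots,y(v^n)$ in $L^2$. Let $M=1+\max_i\|v^i\|$. If $\alpha\le\eta/M^2$, some $v^i$ satisfies $J(v^i)\le\min_KJ+C\eta$. If $\alpha>\eta/M^2$, every solution $u$ of OCP satisfies $\|u\|^2\le2J(0)M^2/\eta$. In both cases there is $w\in K$ with
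$$\|w\|\le C_\eta,\qquad J(w)\le\min_KJ+C\eta.$$

The $H^2$ bound of Section 2 and Céa's lemma give $\|y_h(\Pi w)-y(\Pi w)\|\le C_\eta h$. For $z=y(\Pi w)-y(w)$,
$$\|z\|_{\Pi w}^2=(w-\Pi w,\,y(w)z)\le CH\|w\|\,\|y(w)z\|_{H^1}\le C_\eta H\|z\|_{H^1}.$$
Since $\|\Pi w\|\le\|w\|$, it follows that
$$J_h(\Pi w)\le\min_KJ+C\eta+C_\eta(h+H).$$
Letting $h,H\to0$ and then $\eta\to0$ proves (6.2). □

Under the assumptions of assertion 3, no choice $H=h^s$ with $s>1$ is uniformly convergent. This includes $H=h^2$, which balances the estimate of [21]. That estimate concerns fixed $\alpha$ and $y_d$, so there is no contradiction: in Theorem 5.1 both $y_d$ and $\alpha_0$ depend on the meshes. By assertion 1, the fine control mesh can still be used, provided the computed coefficient is averaged over the state triangles before it is inserted into the true equation.
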